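# The sharp phase transition and the least favourable designs in distribution-free regression for spherical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy confidence function of a Sobolev ball is the smallest worst-case probability with which an estimate based on $m$ samples misses a prescribed accuracy. On the sphere $\mathbf S^d$, for smoothness $r>d/2$, it is known to fall from a constant to an exponentially small value at accuracies of order $m^{-2r/(2r+d)}$. This paper proves that the fall takes place at a single point, and thereby obtains an exact minimax constant for distribution-free regression. The constant is strictly larger than Pinsker's, by a factor that is unbounded as $r\downarrow d/2$. The reason is that the uniform design is not the hardest one: in every dimension, all least favourable designs concentrate near a set of order $m^{d/(2r+d)}$ points. For $d=r=1$ we solve the problem completely. Pinsker's constant $3^{1/3}$ is replaced by an explicit number $1.6076\ldots$, and the least favourable designs are exactly those that crystallize into equal masses at equal distances.

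## 1. Introduction

In geophysics, meteorology and astronomy, a response is often recorded at locations on a sphere over which the statistician has little control. The locations may cluster, follow satellite tracks, or be repeated at a finite network of stations. The distribution-free theory of regression [10] is made for this situation. It assumes a bounded response and a smooth regression function, allows the predictor an arbitrary marginal distribution, and measures the error in the $L^2$ norm of that marginal.

DeVore, Kerkyacharian, Picard and Temlyakov [4] described the difficulty of this problem by the accuracy confidence function. They showed that it drops from a constant to an exponentially small value inside a critical interval $[\varepsilon_-,\varepsilon_+]$. Lin [16] studied this phase transition for needlet kernel methods on the sphere, with an interval whose ends differ by a logarithmic factor. Entropy methods give an interval whose ends differ by a constant factor [13]. Recent results on minimax quantiles [17] and on general random designs [21] are likewise sharp up to constant factors.

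Exact constants go back to Pinsker [22]. They are available for regular designs [7, 9, 20, 24] and for white noise on the sphere [12]; see [15] for the link between the latter model and spherical regression. For a fixed smooth design density, Weyl's law shows that the constant is largest when the density is uniform. It is therefore natural to expect the distribution-free transition at Pinsker's constant. To our knowledge, it has remained open whether this transition is sharp, where it lies, and which marginals determine it.

The aim of this paper is to answer these questions. We prove that the transition is sharp and that it never lies at Pinsker's constant. The hardest marginals depend on $m$ and are discrete at the scale of the optimal bandwidth. For first-order smoothness on the circle, we find both the constant and all the hardest marginals.

Our reduction to an eigenvalue problem is Pinsker's argument made uniform in the design, and our estimate is Speckman's [24] followed by a projection. The main work is to maximize the resulting spectral functional over all measures. The preference for periodic over constant structures is familiar from the Peierls instability [11] and the periodic Lieb–Thirring inequality [8]. On the circle we use a new sum rule for vibrating strings, which strengthens the leading term of a bound of Krein [14]. Its proof follows the classical method of trace formulas for the transmission coefficient [3, 6].

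The paper is organized as follows. Section 2 introduces the kernels and the spectral functional. Section 3 presents the phase transition, and Section 4 describes the least favourable marginals. Section 5 contains the proofs. The last section discusses what remains open.

## 2. The needlet kernel and the Sobolev kernel

Let $\omega$ be the uniform probability measure on $\mathbf S^d$, $d\ge1$. We write $a\sim b$ when $a/b\to1$. The spherical harmonics of degree $k$ form a space of dimension $D_k\sim 2k^{d-1}/(d-1)!$. An orthonormal basis $Y_{k,l}$ satisfies the addition formula
$$\sum_l Y_{k,l}(x)Y_{k,l}(y)=D_kP_k(x\cdot y),$$
where $P_k$ is the Legendre polynomial of dimension $d+1$ with $P_k(1)=1$. For $\psi\in C_c^\infty(0,\infty)$ and $n\geq1$, the needlet kernel is
$$K_{\psi,n}(t)=\sum_k\psi(k/n)D_kP_k(t).$$

**Lemma 2.1.** *For every $s>0$,*
$$|K_{\psi,n}(\cos\theta)|\le Cn^d(1+n\theta)^{-s},\qquad 0\le\theta\le\pi,$$
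*where $C$ depends only on $d$, $s$, the support of $\psi$ and bounds for finitely many of its derivatives. As $n\to\infty$, $n^{-d}K_{\psi,n}(\cos(\theta/n))$ converges to a continuous function, uniformly for bounded $\theta$.*

The bound is in [2, 19], and for $d=1$ it follows from Poisson summation. The limit follows from the Mehler–Heine formula [25, Theorem 8.1.1], which turns the sum into a Riemann sum.

Throughout, $r>d/2$ and $\beta=d/(2r)\in(0,1)$. Fix positive weights $\mu_k\sim k^{2r}$. Let $\mathcal H$ be the Sobolev space $H^r(\mathbf S^d)$ with norm and reproducing kernel
$$\|f\|_K^2=\sum_{k,l}\mu_k\hat f_{k,l}^{\,2},\qquad K(x,y)=\sum_k\mu_k^{-1}D_kP_k(x\cdot y).$$
Its unit ball is $W_r$, and $\kappa^2=K(x,x)$.

For a finite measure $\sigma$ on $\mathbf S^d$, let $\|\cdot\|_\sigma$ be the norm of $L^2_\sigma$ and put $T_\sigma=\int K_x\otimes K_x\,d\sigma(x)$. Thus $\langle T_\sigma f,f\rangle_K=\|f\|_\sigma^2$. The positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $T_\sigma$ are those of the integral operator with kernel $K$ on $L^2_\sigma$. We take the eigenfunctions $e_j\in\mathcal H$ orthonormal in $L^2_\sigma$, so that the $\sqrt{\lambda_j}\,e_j$ are orthonormal in $\mathcal H$. Define
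$$\phi(\lambda)=(1-\lambda^{-1/2})_+^2,\qquad \Phi_\alpha(\sigma)=\sum_j\phi(\lambda_j/\alpha),\qquad\alpha>0 .$$

**Lemma 2.2.**

(i) *On positive trace class operators, $\operatorname{tr}\phi$ is monotone, and $|\operatorname{tr}\phi(A)-\operatorname{tr}\phi(B)|\le\min\{\operatorname{rank}(A-B),\|A-B\|_1\}$.*

(ii) *For all probability measures $\sigma$, $\#\{j:\lambda_j>\alpha\}\le C\alpha^{-\beta}$.*

(iii) *Another choice of the weights changes $\Phi_\alpha(\sigma)$ by $o(\alpha^{-\beta})$ as $\alpha\to0$, uniformly over probability measures.*

**Proof.** The function $\phi$ is nondecreasing and 1-Lipschitz, with values in $[0,1]$. So (i) follows from the min–max principle and Lidskii's inequality.

For (ii) with $\alpha\le1$, split $K$ at degree $n=\alpha^{-1/(2r)}$. The lower part has rank $O(n^d)$ and the upper part has trace $O(\alpha n^d)$. For $\alpha>1$ use $\operatorname{tr}T_\sigma=\kappa^2$.

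For (iii), fix $\tau>0$. Each of the two integral operators is at most $1+\tau$ times the other, plus an operator of bounded rank. Now use (i), (ii) and $\lambda\phi'(\lambda)\le1/4$. ∎

## 3. The phase transition of the accuracy confidence function

We observe independent samples $\mathbf z=(x_i,y_i)_{i=1}^m$ from a distribution $\rho$ on $\mathbf S^d\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbf E(Y\mid X=x)$. Let $\mathcal M$ be the class of all $\rho$ for which $f_\rho$ has a version in $W_r$. The accuracy confidence function is
$$\mathbf{AC}_m(W_r,\varepsilon)=\inf_{\hat f}\sup_{\rho\in\mathcal M}\mathbf P^m\{\|\hat f-f_\rho\|_{\rho_X}^2>\varepsilon\},$$
where the infimum runs over all estimates. Put
$$\varepsilon_m=(M^2/m)^{2r/(2r+d)},\qquad R_m(\sigma)=\min_{\alpha>0}\Big\{\alpha+\frac{M^2}{m}\Phi_\alpha(\sigma)\Big\}.\tag{3.1}$$
With $c_j=(1-\sqrt{\alpha/\lambda_j})_+$, the expression in braces has derivative
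$$1-\frac{M^2}{m\alpha}\sum_jc_j(1-c_j).\tag{3.2}$$
This increases strictly from $-\infty$ to $1$ on $(0,\lambda_1)$ and then stays equal to $1$. So the expression is convex and has a unique minimizer.

We use the following estimate. Let $\hat\sigma$ be the empirical measure of the $x_i$, let $\hat\alpha$ be the minimizer for $R_m(\hat\sigma)$, and let $\mathbf K=m^{-1}(K(x_i,x_j))_{i,j}$. Put
$$\hat y=c(\mathbf K)y,\qquad c(\lambda)=\big(1-\sqrt{\hat\alpha/\lambda}\big)_+ .$$
Let $f_{\mathbf z}$ be the minimizer of $\sum_i(f(x_i)-\hat y_i)^2$ over $W_r$ that has least norm. No knowledge of $\rho_X$ is needed.

**Theorem 3.1.** *Let $r>d/2$. With the supremum taken over all probability measures, the limit*
$$\Lambda=\lim_{\alpha\to0}\alpha^\beta\sup_\sigma\Phi_\alpha(\sigma)\tag{3.3}$$
*exists, lies in $(0,\infty)$, and depends only on $d$ and $r$. Put*
$$C_*=(1+1/\beta)(\beta\Lambda)^{1/(1+\beta)}.\tag{3.4}$$
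*For every $\delta\in(0,1)$,*
$$\mathbf{AC}_m\big(W_r,(1-\delta)C_*\varepsilon_m\big)\to1 .\tag{3.5}$$
*Moreover, there is $c>0$ such that for all large $m$ and all $\varepsilon\ge(1+\delta)C_*\varepsilon_m$,*
$$\mathbf{AC}_m(W_r,\varepsilon)\le\sup_{\rho\in\mathcal M}\mathbf P^m\{\|f_{\mathbf z}-f_\rho\|_{\rho_X}^2>\varepsilon\}\le e^{-cm\varepsilon}.\tag{3.6}$$
*Consequently $\inf_{\hat f}\sup_{\rho\in\mathcal M}\mathbf E\|\hat f-f_\rho\|^2_{\rho_X}\sim C_*\varepsilon_m$.*

Thus both ends of the critical interval are $(1+o(1))C_*\varepsilon_m$. Below this point every estimate fails, in the worst case, with probability tending to one. Above it, one estimate succeeds with exponential confidence at all accuracies. By (3.4), the number of samples needed for a given accuracy is proportional to $\Lambda$.

## 4. Least favourable marginal distributions

Let $e_m(\sigma)$ be the minimax expected risk over those $\rho\in\mathcal M$ with $\rho_X=\sigma$. We show in Section 5.1 that, uniformly in $\sigma$,
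$$e_m(\sigma)=R_m(\sigma)+o(\varepsilon_m).\tag{4.1}$$
Call a sequence of marginals $(\sigma_m)$ *least favourable* if $e_m(\sigma_m)\sim C_*\varepsilon_m$. The same section shows that such sequences exist.

For the uniform marginal, the eigenvalues are $1/\mu_k$ with multiplicities $D_k$. Hence
$$\alpha^\beta\Phi_\alpha(\omega)\to\Lambda_0=\frac{2}{d!\,(1+\beta)(1+2\beta)} .$$
Replacing $\Lambda$ by $\Lambda_0$ in (3.4) gives Pinsker's constant $C_{\rm P}$, and $e_m(\omega)\sim C_{\rm P}\varepsilon_m$. The next theorem shows that the least favourable marginals look nothing like $\omega$.

**Theorem 4.1.** *Let $d\ge1$, $r>d/2$ and $n_m=m^{1/(2r+d)}$, and let $(\sigma_m)$ be least favourable. For every $\delta>0$ there are $A<\infty$ and $\theta_m=o(1/n_m)$ such that, for all large $m$, some union of at most $An_m^d$ caps of radius $\theta_m$ has $\sigma_m$-mass at least $1-\delta$. Any union of $o(n_m^d)$ caps of radius $1/n_m$ has mass $o(1)$.*

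The total area of the caps tends to zero. So $\omega$ is not least favourable, and $C_*>C_{\rm P}$. In the same way, the worst-case constant is strictly below $C_*$ on any class of marginals with a common upper bound on the density. This also holds under a common bound $D$ on the distortion used in [16], that is, when $\sigma\ge D^{-2}\omega$.

The mechanism is aliasing. On a discrete set a high frequency can imitate a low one, so a function can reach given values there with a smaller Sobolev norm. The effect can be arbitrarily large.

**Theorem 4.2.** *For all $d\geq1$ and $r>d/2$,*
$$1<\frac{\Lambda}{\Lambda_0}\le4^{-\beta}\,\frac{2+\beta}{2-2\beta}.$$
*For fixed $d$, the upper bound is asymptotically exact at both ends of the range. The ratio tends to $1$ as $r\to\infty$, and $\Lambda/\Lambda_0\sim 3/(8(1-\beta))$ as $r\downarrow d/2$.*

In the classical case of first-order smoothness in one dimension, the solution is explicit. We measure arcs by $\omega$, so the circle has length one.

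**Theorem 4.3.** *Let $d=r=1$ and $s_0=(8-\sqrt{64-6\pi^2})/(3\pi)=0.6167\ldots$. Then*
$$\Lambda=4s_0^2-\pi s_0^3=0.7845\ldots,\qquad C_*=3(\Lambda/2)^{2/3}=1.6076\ldots .$$
*Put $N_m=\pi s_0\,(2m/(\Lambda M^2))^{1/3}\approx2.647\,(m/M^2)^{1/3}$. A sequence $(\sigma_m)$ is least favourable if and only if there are $p_m\sim N_m$ disjoint arcs $I_i$, separated by gaps of lengths $\ell_i$, such that*
$$\sum_{i=1}^{p_m}\Big(\Big|\sigma_m(I_i)-\frac1{N_m}\Big|+\Big|\ell_i-\frac1{N_m}\Big|\Big)\to0.\tag{4.2}$$

Condition (4.2) forces the arcs to have vanishing total length and to carry almost all the mass. The model example is the uniform measure on the vertices of a regular $\lfloor N_m\rfloor$-gon. Here $\Lambda_0=2/3$ and $C_{\rm P}=3^{1/3}=1.4422\ldots$. So a distribution-free guarantee needs about $17.7\%$ more samples than Pinsker's formula predicts.

## 5. Proofs

### 5.1. Proof of Theorem 3.1

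The proof has three parts: an upper and a lower bound in terms of $R_m$, both uniform in the marginal, and the existence of the limit (3.3).

**Lemma 5.1.** *Let the $x_i$ have law $\sigma$, and let $0<\tau<1$ and $\varepsilon>0$. With probability at least $1-C(1+1/\varepsilon)e^{-c\tau^2m\varepsilon}$,*
$$\big|\|f\|_{\hat\sigma}^2-\|f\|_\sigma^2\big|\le\tau\big(\|f\|_\sigma^2+\varepsilon\|f\|_K^2\big)\quad\text{for all }f\in\mathcal H.\tag{5.1}$$
*The constants depend only on $K$.*

**Proof.** We use the operator Bernstein inequality ([26, Section 7.3]; see [18] for Hilbert spaces). If the $Z_i$ are independent, centred and self-adjoint, with $\|Z_i\|\le U$ and $\sum\mathbf EZ_i^2\le V$, then
$$\mathbf P\Big\{\Big\|\sum Z_i\Big\|>\tau\Big\}\le C\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{\tau^2/2}{\|V\|+U\tau/3}\Big).$$
Take $u_i=(T_\sigma+\varepsilon)^{-1/2}K_{x_i}$ and $Z_i=m^{-1}(u_i\otimes u_i-\mathbf E\,u_i\otimes u_i)$. We may use $U=\kappa^2/(m\varepsilon)$ and $V=UT_\sigma(T_\sigma+\varepsilon)^{-1}$. Testing on constants gives $\lambda_1\ge1/\mu_0$, so $\operatorname{tr}V/\|V\|\le C(1+1/\varepsilon)$. ∎

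**Proposition 5.2.** *For every $\delta>0$ there are $c,C>0$ such that, for all $\rho\in\mathcal M$ and $\varepsilon\ge(1+\delta)R_m(\rho_X)$,*
$$\mathbf P^m\{\|f_{\mathbf z}-f_\rho\|_{\rho_X}^2>\varepsilon\}\le C(1+1/\varepsilon)e^{-cm\varepsilon}.$$

**Proof.** Write $\sigma=\rho_X$ and $Z^2=m^{-1}\sum_i(\hat y_i-f_\rho(x_i))^2$, and condition on the $x_i$. The vector $m^{-1/2}(f_\rho(x_i))_i$ equals $\mathbf K^{1/2}a$ with $|a|\le1$, and $(1-c(\lambda))^2\lambda\le\hat\alpha$. So the squared bias is at most $\hat\alpha$. The variance is at most $M^2\Phi_{\hat\alpha}(\hat\sigma)/m$. Hence $\mathbf EZ^2\le R_m(\hat\sigma)$.

The variable $Z$ is a convex $m^{-1/2}$-Lipschitz function of $y\in[-M,M]^m$. Convex concentration [1, Theorem 6.10] gives $\mathbf P\{Z>\mathbf EZ+t\}\le e^{-mt^2/(8M^2)}$. Projection onto a convex set containing $(f_\rho(x_i))_i$ does not increase the error. So, with probability at least $1-e^{-\tau^2m\varepsilon/(8M^2)}$,
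$$\|f_{\mathbf z}-f_\rho\|_{\hat\sigma}\le Z\le\sqrt{R_m(\hat\sigma)}+\tau\sqrt\varepsilon .$$

On the event (5.1) we have $\lambda_j(\hat\sigma)\le(1+\tau)\lambda_j(\sigma)+\tau\varepsilon$. Therefore $\Phi_{(1+\tau)\alpha+\tau\varepsilon}(\hat\sigma)\le\Phi_\alpha(\sigma)$ for every $\alpha$, and $R_m(\hat\sigma)\le(1+\tau)R_m(\sigma)+\tau\varepsilon$. Since $\|f_{\mathbf z}-f_\rho\|_K\le2$, (5.1) now gives
$$(1-\tau)\|f_{\mathbf z}-f_\rho\|_\sigma^2\le\Big(\sqrt{\tfrac{1+\tau}{1+\delta}+\tau}+\tau\Big)^2\varepsilon+4\tau\varepsilon .$$
Choose $\tau$ small in terms of $\delta$. ∎

**Proposition 5.3.** *For every $\delta\in(0,1)$, uniformly over all marginals $\sigma$ and all estimates $\hat f$,*
$$\sup_{\rho\in\mathcal M,\ \rho_X=\sigma}\mathbf P^m\{\|\hat f-f_\rho\|_\sigma^2>R_m(\sigma)-3\delta\varepsilon_m\}\to1 .$$

**Proof.** Put $N=\varepsilon_m^{-\beta}$ and $s^2=M^2/m=\varepsilon_m/N$. Let $\alpha$ minimize $\alpha+s^2\Phi_\alpha(\sigma)$ over $\alpha\ge\delta\varepsilon_m$. Comparison with $\alpha=\varepsilon_m$ gives $\alpha\le C\varepsilon_m$. By (3.2),
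$$s^2\sum_jc_j(1-c_j)\le\alpha,$$
with equality unless $\alpha=\delta\varepsilon_m$. In both cases $R_m(\sigma)\le\delta\varepsilon_m+s^2\sum_jc_j$.

Let $I=\{j:0<c_j\le1-\tau\}$. By Lemma 2.2(ii), $|I|=O(N)$, and we can fix $\tau=\tau(\delta)$ so that $(1-\tau)\sum_Ic_j\ge\sum_jc_j-\delta N$. For $j\in I$ put
$$w_j=\frac{(1-\tau)c_j}{1-c_j}\le\frac1\tau,\qquad d_j=\frac{w_j}{1+w_j}\ge(1-\tau)c_j .$$
Let $\mathbf Q$ be the law of independent variables $\vartheta_j\sim N(0,w_j)$, and put $f_\vartheta=s\sum_I\vartheta_je_j$.

Under $\mathbf Q$, $\|f_\vartheta\|_K^2$ has mean at most $1-\tau$ and variance $O(1/N)$. Also $\mathbf Ef_\vartheta(x)^2\le\kappa^2s^2/(\tau\alpha)=O(1/N)$ for each $x$. The class $W_r$ is equicontinuous, so the supremum norm can be controlled on a fixed finite net. Hence, for each fixed $\gamma\in(0,\tau/2)$, the set
$$\Theta=\{\vartheta:\|f_\vartheta\|_K\le1,\ \|f_\vartheta\|_\infty\le\gamma M\}$$
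has $\mathbf Q(\Theta)\to1$. On $\Theta$ we have $|\vartheta|^2\le\alpha/(\tau s)^2\le C_1N$, with $C_1$ independent of $\gamma$.

For $\vartheta\in\Theta$, let $X$ have law $\sigma$ and let $Y=\pm M$ have conditional mean $f_\vartheta(X)$. The likelihood ratio with respect to $\vartheta=0$ is $\prod_i(1+u_i)$, where $u_i=y_if_\vartheta(x_i)/M^2$. We have $\sum_iu_i=\langle\vartheta,S\rangle$, with $S_j=(M\sqrt m)^{-1}\sum_iy_ie_j(x_i)$.

By Lemma 5.1 with $\varepsilon=\alpha$, there is an event $\mathcal E$ of probability $1-o(1)$, depending only on the $x_i$, on which $|\sum_iu_i^2-|\vartheta|^2|\le\gamma|\vartheta|^2$ for all $\vartheta\in\mathbf R^I$. Also $\log(1+u)\le u-(1-\gamma)u^2/2$ for $|u|\le\gamma$. So on $\mathcal E$, for $\vartheta\in\Theta$, the likelihood ratio is at most
$$e^{C_1\gamma N}L_\vartheta,\qquad L_\vartheta=\exp\big(\langle\vartheta,S\rangle-|\vartheta|^2/2\big).$$

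Let $\hat\vartheta_j=s^{-1}\int\hat fe_j\,d\sigma$. An error of at most $R_m(\sigma)-3\delta\varepsilon_m$ implies
$$|\hat\vartheta-\vartheta|^2\le\sum_Id_j-\delta N.\tag{5.2}$$
For fixed data, the measure $L_\vartheta\,d\mathbf Q$ is proportional to a Gaussian measure with variances $d_j$. By Anderson's inequality and the Chernoff bound for weighted chi-square sums, the set (5.2) has relative mass at most $\exp(-\delta^2N^2/(4|I|))\le e^{-c_1N}$. Here $c_1$ is independent of $\gamma$. Finally, $\cosh t\le e^{t^2/2}$ gives
$$\mathbf E_0\Big[1_{\mathcal E}\int L_\vartheta\,d\mathbf Q\Big]\le\int e^{\gamma|\vartheta|^2/2}d\mathbf Q\le e^{\gamma|I|/\tau}.$$
So the probability of (5.2), averaged over $\Theta$, is at most $o(1)+2e^{(C_2\gamma-c_1)N}$. Choose $\gamma<c_1/C_2$. ∎

Integrating the tail in Proposition 5.2 and using Proposition 5.3 proves (4.1). From now on we take $\mu_k=\max(k,1)^{2r}$, as Lemma 2.2(iii) allows.

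**Proposition 5.4.** *The limit (3.3) exists.*

**Proof.** Write $\alpha=n^{-2r}$ and $\Sigma(n)=n^{-d}\sup_\sigma\Phi_\alpha(\sigma)$. This is bounded, and its lower limit is at least $\Lambda_0$. We cut a measure at scale $n$ into pieces and repeat the pieces at a finer scale $n'$.

Fix $\delta>0$. Choose $\psi\in C_c^\infty(0,\infty)$ with $0\le\psi(t)\le t^{-r}$ and with equality on $[1/A,A]$. On $L^2_\omega$ define
$$\varphi_x(y)=n^{-d/2}K_{\psi,n}(x\cdot y),\qquad S_\sigma=n^d\int\varphi_x\otimes\varphi_x\,d\sigma(x).$$
The nonzero eigenvalues of $S_\sigma$ are those of the kernel $K_{\psi^2,n}$ on $L^2_\sigma$. The difference $K/\alpha-K_{\psi^2,n}$ is a sum of two positive kernels, one of rank $O(1+A^{-d}n^d)$ and one with diagonal $O(A^{d-2r}n^d)$. Fix $A$ large. Then, for large $n$ and all $\sigma$ of mass at most one,
$$0\le\Phi_\alpha(\sigma)-\operatorname{tr}\phi(S_\sigma)\le\delta n^d.\tag{5.3}$$
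Below, $C$ may depend on $\psi$. Note that $\|\varphi_x\|_\omega\le C$.

Fix $\tau>0$. Let $\Omega=[-L/2,L/2]^d$, and let $\Omega^-$ be the concentric cube of side $L-2\sqrt L$. A *chart* is a map $\gamma(u)=\exp_x(Ou/n)$ on $\Omega$, where $O$ is a linear isometry onto the tangent space at $x$. Change of variables identifies $L^2(\gamma(\Omega),\omega)$ unitarily with $L^2(\Omega)$.

By Lemma 2.1, under this identification the restriction of $\varphi_{\gamma(u)}$ converges to a vector $\tilde\varphi_u\in L^2(\Omega)$, uniformly in $u$ and $\gamma$. By the same lemma, if $L$ is large and $u\in\Omega^-$, the part of $\varphi_{\gamma(u)}$ outside $\gamma(\Omega)$ has norm at most $\tau$. Fix such an $L$ with $|\Omega^-|>(1-\tau)|\Omega|$. For a measure $\nu$ on $\Omega^-$, put
$$J(\nu)=\operatorname{tr}\phi\Big(\int\tilde\varphi_u\otimes\tilde\varphi_u\,d\nu(u)\Big).$$
This does not depend on $n$.

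Suppose that $\sigma$ has mass at most one and $n^d\sigma=\sum_i(\gamma_i)_*\nu_i$, where the charts have disjoint images. For large $n$, $S_\sigma$ is within $C\tau n^d$ in trace norm of the direct sum of the model operators. Hence
$$\Big|\operatorname{tr}\phi(S_\sigma)-\sum_iJ(\nu_i)\Big|\le C\tau n^d.\tag{5.4}$$

As $n\to\infty$, there are $q_n\sim|\mathbf S^d|(n/L)^d$ charts with disjoint images. Indeed, one can cover all but an arbitrarily small part of the sphere by finitely many disjoint small caps. In normal coordinates on each cap, use a cubic grid of mesh slightly larger than $L/n$. The images of $\Omega^-$ then have total $\omega$-measure at least $1-\tau$.

Let $\sigma$ be any probability measure. Averaging over rotations of the charts, we may assume that these images also carry $\sigma$-mass at least $1-\tau$. Deleting the rest changes $S_\sigma$ by at most $C\tau n^d$ in trace norm. We obtain measures $\nu_1,\dots,\nu_{q_n}$ of total mass at most $n^d$ with
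$$\sum_iJ(\nu_i)\ge\Phi_\alpha(\sigma)-(\delta+C\tau)n^d .$$

At scale $n'$, place $\lfloor\min\{q_{n'}/q_n,(n'/n)^d\}\rfloor$ copies of this family in disjoint charts. If $n$ and $n'/n$ are large, there are at least $(1-\tau)(n'/n)^d$ copies. The resulting measure has mass at most one, and adding mass cannot decrease $\Phi$. So (5.3) and (5.4) at scale $n'$ give, for all large $n$,
$$\liminf_{n'\to\infty}\Sigma(n')\ge\Sigma(n)-\delta-C\tau .$$
Take the upper limit in $n$, then let $\tau\to0$ and $\delta\to0$. ∎

We can now finish the proof. The function $\Psi(a)=a+\Lambda a^{-\beta}$ has minimum $C_*$, attained at $a_*=(\beta\Lambda)^{1/(1+\beta)}$. For any marginals $\sigma_m$, the functions
$$\Psi_m(a)=a+\varepsilon_m^\beta\Phi_{a\varepsilon_m}(\sigma_m)$$
are convex, have minimum $R_m(\sigma_m)/\varepsilon_m$, and satisfy $\limsup\Psi_m\le\Psi$ pointwise.

Suppose that $\Psi_m(a_*)\to C_*$. Comparing difference quotients on both sides of $a_*$ gives $\Psi_m'(a_*)\to\Psi'(a_*)=0$. The minimizers are bounded because $\Psi_m(a)\ge a$, so convexity gives $\min\Psi_m\to C_*$. The converse implication is immediate. With (4.1) and $\alpha_m=a_*\varepsilon_m$, this proves
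$$(\sigma_m)\text{ is least favourable}\iff\alpha_m^\beta\Phi_{\alpha_m}(\sigma_m)\to\Lambda.\tag{5.5}$$
Such sequences exist by Proposition 5.4, and so $\sup_\sigma R_m(\sigma)\sim C_*\varepsilon_m$.

Proposition 5.3 now gives (3.5). Proposition 5.2 gives (3.6), where the prefactor is absorbed because $m\varepsilon_m$ grows as a power of $m$. The statement on expectations follows by integration. ∎

### 5.2. Proof of Theorem 4.1

We show that wherever a marginal is not discrete, a local redistribution of mass increases $\Phi_\alpha$. We begin with a perturbation inequality.

Let $\sigma$ be a probability measure and $\alpha=n^{-2r}$. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues above $\alpha$, so that $p\le Cn^d$. Put $v_j=\sqrt{\alpha/\lambda_j}$, $F=n^{-d/2}(e_1,\dots,e_p)$, and
$$u_1=\sum_j(1-v_j)v_jF_j^2,\qquad u_2=\sum_j(1-v_j)v_j^2F_j^2 .$$
By the Cauchy–Schwarz inequality, $u_1^2\le u_2|F|^2$. Write $[g]$ for the $p\times p$ matrix $(\int ge_je_l\,d\sigma)$. By Bessel's inequality, its Hilbert–Schmidt norm satisfies $\|[g]\|_2^2\le n^d\int g^2|F|^2d\sigma$.

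**Lemma 5.5.** *If $g$ is measurable, $h\in\mathcal H$ and $|g|,|h|\le1/10$, then*
$$\Phi_\alpha((1+g)\sigma)-\Phi_\alpha(\sigma)\ge n^d\!\int\big(gu_1+2ghu_2-Ch^2|F|^2\big)d\sigma-4\|[g]\|_2^2-\alpha\sum_j\|he_j\|_K^2 .$$

**Proof.** Let $\sigma'=(1+g)\sigma$. If $f_1,\dots,f_p\in\mathcal H$ have a positive definite Gram matrix $W$ in $L^2_{\sigma'}$, then
$$\Phi_\alpha(\sigma')\ge\operatorname{tr}W(I+W)^{-1}-\alpha\sum_j\|f_j\|_K^2.\tag{5.6}$$
Indeed, after an orthogonal transformation, $f_j=\sqrt{w_j}\,q_j$ with the $q_j$ orthonormal in $L^2_{\sigma'}$. Since $w/(1+w)-ws\le\chi(s):=(1-\sqrt s)_+^2$, the right side is at most $\sum_j\chi(\alpha\|q_j\|_K^2)$. The arguments are the diagonal entries of a matrix whose $j$th smallest eigenvalue is at least $\alpha/\lambda_j(\sigma')$. As $\chi$ is convex and nonincreasing, (5.6) follows.

Take $w_j=1/v_j-1$ and $f_j=\sqrt{w_j}\,(1+v_jh)e_j$, which lies in $\mathcal H$ because $\mathcal H$ is an algebra. With $V=\operatorname{diag}(v_j)$, the Gram matrix of the functions $(1+v_jh)e_j$ is $I+X$, where
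$$X=[g]+V[h(1+g)]+[h(1+g)]V+V[h^2(1+g)]V .$$
Thus $\|X\|\le1/2$ and $\|X\|_2^2\le2\|[g]\|_2^2+Cn^d\int h^2|F|^2d\sigma$.

Put $Y=(I-V)^{1/2}X(I-V)^{1/2}$. Then $(I+W)^{-1}=V^{1/2}(I+Y)^{-1}V^{1/2}$ and $(I+Y)^{-1}\le I-Y+2Y^2$. Therefore
$$\operatorname{tr}W(I+W)^{-1}\ge\sum_j(1-v_j)+n^d\!\int(gu_1+2hu_2+2ghu_2)\,d\sigma-2\|X\|_2^2 .$$
The eigenvalue equation gives $\alpha\langle e_j,he_j\rangle_K=v_j^2\int he_j^2\,d\sigma$. Hence
$$\alpha\sum_j\|f_j\|_K^2\le\sum_jv_j(1-v_j)+2n^d\!\int hu_2\,d\sigma+\alpha\sum_j\|he_j\|_K^2 .$$
Subtract, and use (5.6). ∎

Now let $\sigma=\sigma_m$ be least favourable and $\alpha=\alpha_m$, so that $n$ is a constant multiple of $n_m$. By (5.5), $\Phi_\alpha(\sigma)=(\Lambda+o(1))n^d$. By scaling, Proposition 5.4 and Lemma 2.2(ii), every measure $\sigma'$ of mass $|\sigma'|\le2$ satisfies, uniformly,
$$\Phi_\alpha(\sigma')\le(\Lambda|\sigma'|^\beta+o(1))n^d.\tag{5.7}$$

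*Step 1: $\int|u_1-\beta\Lambda|\,d\sigma\to0$.*

Apply Lemma 5.5 with $h=0$ and $g=t\operatorname{sign}(u_1-\beta\Lambda)$. By (5.7) and $(1+a)^\beta\le1+\beta a$, we get
$$t\int|u_1-\beta\Lambda|\,d\sigma\le Ct^2+o(1).$$
Let $m\to\infty$ and then $t\to0$.

*Step 2: for every $\delta>0$ there is $\tau>0$ such that, for large $m$, any union $E$ of at most $\tau n^d$ caps of radius $1/n$ has $\sigma(E)\le\delta$.*

Use (5.3) with a small $\delta'$ in place of $\delta$. By Lemma 2.1 applied to $\psi^2$, each cap can be cut into $C(\delta')$ pieces on which $\varphi_x\otimes\varphi_x$ varies by at most $\delta'$ in trace norm. So $S_{\sigma|E}$ is within $\delta'n^d$ in trace norm of an operator of rank at most $C(\delta')\tau n^d$. Lemma 2.2(i) and (5.7) give
$$\Lambda\le\Lambda(1-\sigma(E))^\beta+2\delta'+C(\delta')\tau+o(1).$$
Choose $\delta'$ and then $\tau$. This also proves the last assertion of the theorem.

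*Step 3: $F$ is locally bounded in $H^r$ on most of the mass.*

Project the faces of a cube radially onto the sphere, and divide each face into congruent cubes of side comparable to $1/n$, called *cells*. Near a cell $B$ we use the coordinates of its face, rescaled so that $B=[0,1]^d$. Put $B^+=[-1,2]^d$.

All $H^r$ norms below refer to these coordinates, and for vector functions we sum the squared norms of the components. Scaling gives two facts.

(a) Over any family of cubes with bounded overlap, the squared top-order $H^r$ seminorms of $F$ sum to at most $C\alpha\sum_j\|e_j\|_K^2\le Cn^d$.

(b) If $f$ is supported in $B^+$, then $n^d\alpha\|f\|_K^2\le C\|f\|_{H^r(\mathbf R^d)}^2$.

Call $B$ *good* if $\|F\|_{H^r(B^+)}\le A_1$ and $n^d\sigma(B^+)\le A_1$. We claim that, for a suitable $A_1=A_1(\delta)$, the good cells carry mass at least $1-2\delta$.

Since $\int|F|^2d\sigma\le C$, there is $A_0$ with $\sigma\{|F|>A_0\}\le\delta$. Call a cell *low* if it meets $\{|F|\le A_0\}$. By Step 2, it suffices to show that all but an arbitrarily small multiple of $n^d$ of the low cells are good. At most $Cn^d/A_1$ cells violate the mass condition, so only the norm condition matters.

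Group the cells into cubic blocks of side $R$, discarding $o(n^d)$ cells at the edges of the faces. By (a), on all but an arbitrarily small fraction of the blocks, the seminorm of $F$ on the block enlarged by one layer is bounded independently of $m$. There the Bramble–Hilbert lemma [5] and the Sobolev embedding give $F=Q+G$. Here $Q$ is a vector polynomial of degree less than $r$, and $\|G\|_{H^r}+\|G\|_\infty\le A'$ with $A'$ independent of $m$.

Let $S$ be the maximum of $|Q|$ on the block. If $S\le R(A_0+A')$, all its cells satisfy the norm condition for large $A_1$. Otherwise, Markov's inequality for polynomials gives $|Q|\le CS/R$ on every low cell of the block. The fraction of the block on which this holds tends to zero as $R\to\infty$. The convergence is uniform in $Q$: after rescaling the block, $|Q|^2/S^2$ lies in a fixed compact set of nonzero polynomials. Choosing $R$ first, then $A'$, and then $A_1$ proves the claim.

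*Step 4: almost every good cell contains boundedly many clusters.*

For a good cell $B$, let $\sigma_B$ be the restriction of $n^d\sigma$ to $B'=B\cap\{u_1\ge\beta\Lambda/2\}$. On $B'$ we have $u_2\ge u_1^2/|F|^2\ge c_0$, with $c_0=c_0(A_1)>0$.

Fix an integer $k$ and divide $B$ into $k^d$ equal subcubes. Call a subcube *heavy* if its $\sigma_B$-mass is at least $k^{-d-1}$. Call $B$ *crowded* if it contains $A_2+1$ heavy subcubes with pairwise disjoint closures. We show that for some $A_2$, independent of $k$, only $o(n^d)$ good cells are crowded.

Let $H_B$ be the subspace of $H^r(\mathbf R^d)$ of functions supported in $B^+$. For bounded $g$ supported in $B'$, define the Hilbertian seminorm
$$\|g\|_*=\sup\Big\{\int ghu_2\,d\sigma_B:\ h\in H_B,\ \|h\|_{H^r}\le1\Big\}.$$
Choose a smooth cutoff $\zeta$, supported inside $B^+$ and equal to one on $B$. Choose a smooth $\theta$ with $\theta(0)=0$ and $\theta(t)=1/t$ for $t\ge c_0$.

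Since $r>d/2$, $H^r$ is an algebra, and composition with $\theta$ maps its bounded sets to bounded sets [23, Chapters 4–5]. So the functions $h_{jl}=\zeta\,\theta(u_2)F_jF_l$ satisfy $\sum_{j,l}\|h_{jl}\|_{H^r}^2\le C_2$, where $C_2$ is independent of $k$ and $m$. Moreover,
$$[g]_{jl}=\int gh_{jl}u_2\,d\sigma_B .$$
By Bessel's inequality, $\sum_i\|[g_i]\|_2^2\le C_2$ for every $\|\cdot\|_*$-orthonormal family $(g_i)$.

Suppose $B$ is crowded. Consider the functions $g$ with $\int g\,d\sigma_B=0$ that are constant on the intersection of $B'$ with each of the $A_2+1$ subcubes and vanish elsewhere. They form a space of dimension $A_2$. Testing against a smooth bump around one subcube gives $\|g\|_*\ge c(k)\|g\|_\infty$. Also $\|g\|_*\le C\|g\|_\infty$. Hence this space contains a nonzero $g_B$ with
$$\|[g_B]\|_2^2\le C_2\|g_B\|_*^2/A_2.\tag{5.8}$$

Select a fixed positive fraction of the crowded good cells whose enlargements are pairwise disjoint. In Lemma 5.5 take $g=\sum\xi_Bg_B$ and $h=\sum\xi_Bh_B$, where the $\xi_B$ are independent random signs and $h_B\in H_B$. By (b) and the definition of a good cell,
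$$\mathbf E\,\Phi_\alpha((1+g)\sigma)-\Phi_\alpha(\sigma)\ge\sum_B\Big(2\!\int g_Bh_Bu_2\,d\sigma_B-C_1\|h_B\|_{H^r}^2-4\|[g_B]\|_2^2\Big),$$
with $C_1$ independent of $k$ and $m$.

Let $C_1h_B$ be the Riesz representative of $h\mapsto\int g_Bhu_2\,d\sigma_B$, and fix an integer $A_2\ge8C_1C_2$. By (5.8), each summand is at least $\|g_B\|_*^2/(2C_1)$. Normalize $\|g_B\|_\infty$ to a constant so small that $|g|,|h|\le1/10$. Each summand is then at least a positive number independent of $m$. But $(1+g)\sigma$ is a probability measure, so the left side is at most $o(n^d)$. Thus only $o(n^d)$ good cells are crowded, and they carry mass $o(1)$.

*Step 5: conclusion.*

In each good cell that is not crowded, take a maximal family of heavy subcubes with disjoint closures. Their centres form a set of at most $CA_2n^d$ points. Every heavy subcube of these cells lies within spherical distance $C/(kn)$ of this set.

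The subcubes that are not heavy account for mass at most $C/k$, and $\sigma\{u_1<\beta\Lambda/2\}\to0$ by Step 1. So the caps of radius $C/(kn)$ about the centres carry mass at least $1-2\delta-C/k-o(1)$. Let $k$ tend to infinity sufficiently slowly with $m$, and replace $\delta$ by $\delta/3$. ∎

### 5.3. Proof of Theorem 4.2

The strict inequality follows from Theorem 4.1 and (5.5).

For the upper bound, put $\bar\phi(\lambda)=\lambda/16$ for $\lambda\le4$ and $\bar\phi(\lambda)=\phi(\lambda)$ for $\lambda\ge4$. Then $\bar\phi$ is concave and $\bar\phi\ge\phi$. Apply Jensen's inequality in the orthonormal basis $\mu_k^{-1/2}Y_{k,l}$ of $\mathcal H$, and then within each degree using the addition formula:
$$\Phi_\alpha(\sigma)\le\sum_{k,l}\bar\phi\Big(\frac{\|Y_{k,l}\|_\sigma^2}{\alpha\mu_k}\Big)\le\sum_kD_k\,\bar\phi\Big(\frac1{\alpha\mu_k}\Big).$$
Passing to the Riemann integral gives
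$$\Lambda\le\frac2{d!}\int_0^\infty\bar\phi(v^{-2})\,d(v^{2\beta})=\frac2{d!}\,4^{-\beta}\Big(\frac1{1+2\beta}-\frac1{4(1+\beta)}+\frac1{4(1-\beta)}\Big).$$
Division by $\Lambda_0$ yields the stated bound. It tends to $1$ as $\beta\to0$.

It remains to prove the lower bound as $r\downarrow d/2$. Let $r\le d$. Let $\sigma$ be uniform on $N$ points with mutual distances at least $cN^{-1/d}$, and put $\ell=\lceil RN^{1/d}\rceil$.

Take a smooth nonincreasing $\eta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\psi(t)=(\eta(t/2)-\eta(t))t^{-2r}$. The kernels $K^{(i)}=(2^i\ell)^{-2r}K_{\psi,2^i\ell}$, $i\ge0$, sum to the kernel with multipliers $(1-\eta(k/\ell))k^{-2r}$, which is dominated by $K$. By Lemma 2.1,
$$|K^{(i)}(\cos\theta)|\le CK^{(i)}(1)(\ell\theta)^{-d-1},$$
uniformly in $i$ and $r$. So on our points the off-diagonal row sums of $|K^{(i)}|$ are at most $CR^{-d-1}K^{(i)}(1)$. Gershgorin's theorem gives
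$$\lambda_N(\sigma)\ge\frac{1-CR^{-d-1}}N\sum_{k\ge2\ell}D_kk^{-2r}\sim aN^{-1/\beta},$$
where
$$a=(1-CR^{-d-1})\,\frac2{d!}\,\frac{\beta}{1-\beta}\,(2R)^{d-2r}.$$
Take $\alpha=aN^{-1/\beta}/4$. Since $\phi(4)=1/4$, we get $\Lambda\ge\frac14(a/4)^\beta$. Letting $\beta\to1$ and then $R\to\infty$ yields $\liminf(1-\beta)\Lambda/\Lambda_0\ge3/8$. ∎

### 5.4. Proof of Theorem 4.3

Identify the circle with $[0,1)$. Let $k_1\le k_2\le\cdots$ be the frequencies of the string
$$-f''=k^2f\sigma,\qquad f(0)=f(1)=0 .$$
That is, the $k_j^{-2}$ are the positive eigenvalues of the kernel $\min(x,y)-xy$ on $L^2_\sigma$.

On functions of mean zero, $\|f\|_K^2=(2\pi)^{-2}\int f'^2$. In this subsection put $n=2\pi/\sqrt\alpha$. Interlacing of eigenvalues gives, uniformly in $\sigma$,
$$\Phi_\alpha(\sigma)=\sum_j(1-k_j/n)_+^2+O(1).\tag{5.9}$$

Krein [14] proved that a string of unit mass has at most $t/2$ frequencies in $[0,t]$. The next lemma shows that essentially the same bound holds when the higher frequencies are also counted, with a suitable weight.

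**Lemma 5.6.** *Let $G(v)=1$ for $0\le v\le1$ and $G(v)=1-\sqrt{1-v^{-2}}$ for $v\ge1$. For every probability measure $\sigma$ and every $t>0$,*
$$\sum_jG(k_j/t)\le\frac{t+1}2 .$$

**Proof.** Each $k_j^{-2}$ is continuous under weak convergence of $\sigma$. By Fatou's lemma, we may assume that $\sigma$ consists of finitely many atoms in $(0,1)$.

The vector $(f,f'/k)$ is multiplied by
$$\begin{pmatrix}1&k\ell\\0&1\end{pmatrix}\quad\text{along a gap of length }\ell,\qquad\begin{pmatrix}1&0\\-kw&1\end{pmatrix}\quad\text{at an atom of mass }w.$$
Write the whole product as $\begin{pmatrix}A&B\\C&D\end{pmatrix}$. Its entries are real polynomials in $k$, with $A,D$ even and $B,C$ odd. We have $B'(0)=1$ and $C'(0)=-1$. The $k_j$ are the positive zeros of $B$.

When $\operatorname{Im}k\ge0$, neither type of factor decreases the form
$$4\operatorname{Im}(z_1\bar z_2)=|z_2-iz_1|^2-|z_2+iz_1|^2.\tag{5.10}$$
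Apply this to the initial vector $(i/2,1/2)$. With
$$a=\tfrac12(A+D+iC-iB),\qquad b=\tfrac12(D-A+iC+iB),$$
we obtain $|a|^2\ge1+|b|^2$ in the closed upper half-plane. Since $a(k)=1-ik+O(k^2)$, it follows that
$$a(k)=\prod_l\Big(1-\frac k{\bar\zeta_l}\Big),\qquad\operatorname{Im}\zeta_l>0,\qquad\sum_l\frac{\operatorname{Im}\zeta_l}{|\zeta_l|^2}=1.\tag{5.11}$$
On the real axis the phase $\vartheta=-\arg a$ is odd, and $\vartheta'(k)=\sum_l\operatorname{Im}\zeta_l/|k-\zeta_l|^2$.

Now apply (5.10) to the initial vector $(0,1)$. The polynomial $E=D-iB$ satisfies $|E|\ge|D+iB|$ in the closed upper half-plane. It has no zeros there, because $B$ and $D$ cannot vanish together. So $-\arg E$ increases strictly on the real axis, and equals $j\pi$ at $k_j$. For real $k$ we have $E=a+\bar b$ with $|b|<|a|$, so the two phases differ by less than $\pi/2$. Thus
$$\#\{j:k_j\le k\}\le\vartheta(k)/\pi+1/2 .$$
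Integrating against $-dG(k/t)$ gives
$$\sum_jG(k_j/t)\le\frac12+\frac1\pi\int_0^\infty G(k/t)\vartheta'(k)\,dk=\frac12+\frac12\sum_lU(\zeta_l),\tag{5.12}$$
where $U$ is the Poisson extension of $G(|k|/t)$ to the upper half-plane.

Let $H(\zeta)=1-\sqrt{1-t^2/\zeta^2}$, with the principal root. The function $H(\zeta)+it/\zeta$ is bounded and analytic in the upper half-plane, and its real part has boundary values $G(|k|/t)$. Hence
$$U(\zeta)=\operatorname{Re}H(\zeta)+t\,\frac{\operatorname{Im}\zeta}{|\zeta|^2}.$$
Differentiation with respect to $t^2/\zeta^2$ verifies that
$$H(\zeta)=-\frac1\pi\int_0^{\pi/2}\log\Big(1-\frac{t^2\sin^2u}{\zeta^2}\Big)\frac{du}{\sin^2u}.$$
For real $k$ we have $\sum_l\log|1-k^2/\zeta_l^2|=\log|a(k)a(-k)|\ge0$. So $\sum_l\operatorname{Re}H(\zeta_l)\le0$. By (5.11), $\sum_lU(\zeta_l)\le t$, and (5.12) completes the proof. ∎

*The upper bound.* We majorize $(1-v)_+^2$ by a mixture of the functions $G(v/t)$. Put $w(t)=8/\pi-3t$. The number $s_0$ is the smaller root of $\int_0^sw=1$, and $w>0$ on $[0,s_0]$. Define
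$$V(v)=\int_0^{s_0}G(v/t)\,w(t)\,dt .$$
We claim that
$$V(v)=(1-v)^2\quad(0\le v\le s_0),\qquad V(v)>(1-v)_+^2\quad(v>s_0).\tag{5.13}$$
The equality follows from $\int_0^v\sqrt{1-t^2/v^2}\,w(t)\,dt=2v-v^2$. For $s_0<v\le1$, the same identity gives
$$V(v)-(1-v)^2=\int_{s_0}^v\sqrt{1-t^2/v^2}\,w(t)\,dt .$$
The primitive $\int_{s_0}^tw$ is concave and equals $8/\pi-5/2>0$ at $t=1$, so it is positive on $(s_0,1]$. Integration by parts shows that the last integral is positive. For $v>1$ the claim is clear.

By (5.13) and Lemma 5.6,
$$\frac1n\sum_j(1-k_j/n)_+^2\le\int_0^{s_0}\frac t2\,w(t)\,dt+\frac1{2n}=\frac{4s_0^2-\pi s_0^3}{2\pi}+\frac1{2n}.\tag{5.14}$$
With (5.9), this gives $\Lambda\le4s_0^2-\pi s_0^3$.

*Sufficiency of (4.2).* Put $N=s_0n/2$, and suppose that (4.2) holds with this $N$ and with $p\sim N$ arcs. Fix $\tau>0$. Call an arc bad if its mass, or the length of an adjacent gap, is below $(1-\tau)/N$. There are $o(N)$ bad arcs.

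Consider functions that take a constant value $a_i$ on $I_i$, vanish on the bad arcs, and are linear on the gaps. They satisfy
$$\int f'^2\le\frac N{1-\tau}\sum_i(a_{i+1}-a_i)^2,\qquad\|f\|_\sigma^2\ge\frac{1-\tau}N\sum_ia_i^2 .$$
The cyclic difference form has eigenvalues $4\sin^2(\pi j/p)$. Even with $f(0)=0$, we have imposed only $o(N)$ linear conditions. The min–max principle, followed by $\tau\to0$, gives
$$\liminf\frac1n\sum_j(1-k_j/n)_+^2\ge\frac{s_0}{2\pi}\int_0^\pi(1-s_0\sin u)^2du=\frac{\pi s_0-4s_0^2+\pi s_0^3/2}{2\pi}.$$
Since $8s_0/\pi-3s_0^2/2=1$, this matches (5.14). The value of $\Lambda$ follows. For $\alpha=\alpha_m$ we have $N=N_m$, so (5.5) proves sufficiency.

*Necessity of (4.2).* Let $(\sigma_m)$ be least favourable and $\alpha=\alpha_m$. It suffices to establish (4.2) along a further subsequence of any given subsequence. By Lemma 5.6, we may assume that $n^{-1}\sum_j\delta_{k_j/n}$ converges vaguely on $[0,\infty)$ to a measure $\nu$ with $\int G(v/t)\,d\nu\le t/2$ for all $t$.

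In the limit, (5.14) is an equality. By (5.13), $\nu$ is supported in $[0,s_0]$, and $\int G(v/t)\,d\nu=t/2$ for almost every $t\le s_0$. By continuity this holds for every such $t$. We now take $t=s_0$, and we also integrate against $dt/t$, using
$$\int_0^{s_0}G(v/t)\,\frac{dt}t=1+\log\frac{s_0}{2v}\qquad(0<v\le s_0).$$
This gives
$$\nu([0,\infty))=\frac{s_0}2,\qquad\int\log\frac{s_0}{2v}\,d\nu(v)=0.\tag{5.15}$$

Next we reduce $\sigma_m$ to about $N$ atoms. Let $\tau=\tau_m\to0$ so slowly that $\#\{j:k_j^2\le8N^2/\tau^3\}\sim N$. Divide $[0,1)$ into $\lceil N/\tau\rceil$ equal intervals, and call one heavy if its mass is at least $\tau^2/N$. The other intervals have total mass at most $2\tau$.

Choose a maximal family of pairwise nonadjacent heavy intervals, with $q$ members. Consider functions that are constant on each chosen interval, linear in between, and zero on and beyond the first and last. They satisfy $\int f'^2\le8N^2\tau^{-3}\|f\|_{\sigma_m}^2$. Hence $q\le(1+o(1))N$.

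Attach each remaining heavy interval to an adjacent chosen one. This gives disjoint intervals $I_1,\dots,I_q$ of length at most $3\tau/N$. Put $w_i=\sigma_m(I_i)$ and $\sigma'=\sum_iw_i\delta_{x_i}$, where $x_i$ is the centre of the chosen interval in $I_i$.

The frequencies $k_j'$ of $\sigma'$ have the same limit $\nu$. To see this, restrict both problems to functions vanishing on a grid of $\lceil\sqrt\tau N\rceil$ equal intervals. This changes the counting functions by $o(N)$. In the norm $(\int f'^2)^{1/2}$, the reproducing kernel $g_x$ of this subspace satisfies
$$\|g_x\|^2\le(\sqrt\tau N)^{-1},\qquad\|g_x-g_y\|^2\le|x-y| .$$
So the operators $n^2\int g_x\otimes g_x$ for the two measures differ by $O(\tau^{1/4}N)=o(N)$ in trace norm. Lidskii's inequality proves the assertion.

Let $p=\#\{j:k_j'\le n\}$. Then $p\le q$ and $p\sim N$. By (5.15) and lower semicontinuity,
$$\prod_{j\le p}(N/k_j')^2\ge e^{-o(N)} .$$
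The product $\prod_{j\le p}k_j'^{-2}$ is at most the sum of the principal $p\times p$ minors of the matrix
$$\big(\sqrt{w_iw_j}\,(\min(x_i,x_j)-x_ix_j)\big)_{i,j}.$$
The minor of an index set $S$ equals $\prod_{i\in S}w_i\prod_{i=0}^p\ell_i$, where $\ell_0,\dots,\ell_p$ are the lengths into which the points of $S$ cut $[0,1]$. There are $\binom qp=e^{o(N)}$ minors. So for some $S$,
$$\sum_{i\in S}\log(Nw_i)+\sum_{i=0}^p\log(N\ell_i)\ge-o(N).$$

Since $\sum w_i\le1$ and $\sum\ell_i=1$, the nonnegative function $\Delta(x)=x-1-\log x$ satisfies
$$\sum_{i\in S}\Delta(Nw_i)+\sum_{i=0}^p\Delta(N\ell_i)=o(N).$$
For every $\delta>0$ we have $|x-1|\le\delta+C_\delta\Delta(x)$. Hence $\sum_S|w_i-1/N|+\sum|\ell_i-1/N|\to0$. The intervals $I_i$ have total length $O(\tau)$, and joining the two end gaps costs $O(1/N)$. So the arcs $I_i$, $i\in S$, satisfy (4.2). ∎

## 6. Conclusion and discussion

We have shown that the accuracy confidence function of a Sobolev ball has a sharp transition, and that one spectral estimate attains it without knowledge of the marginal. The transition lies strictly above Pinsker's constant. It is determined by marginals concentrated near order $m^{d/(2r+d)}$ locations, each of which is sampled many times. The usual assumptions of bounded density or bounded distortion exclude these marginals. They preserve the minimax rate but lower the minimax constant.

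We end with a remark on what is left open.

**Remark 6.1.** The constant is given in closed form only for $d=r=1$. In the other cases it is characterized by (3.3) and bounded in Theorem 4.2. Theorem 4.1 shows that the least favourable marginals are always asymptotically discrete, but it does not show that they are periodic. We expect equal spacing to be optimal on the circle for every $r$, although Lemma 5.6 relies on the equation being of second order. For $d\ge2$ the question is a crystallization problem, for which the locally hexagonal arrangement is the natural first candidate on $\mathbf S^2$. We have also not determined the best constant $c$ in (3.6).

## References

[1] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[2] G. Brown, F. Dai, Approximation of smooth functions on compact two-point homogeneous spaces, J. Funct. Anal. 220 (2005) 401–423.

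[3] P. Deift, R. Killip, On the absolutely continuous spectrum of one-dimensional Schrödinger operators with square summable potentials, Comm. Math. Phys. 203 (1999) 341–347.

[4] R. DeVore, G. Kerkyacharian, D. Picard, V. Temlyakov, Approximation methods for supervised learning, Found. Comput. Math. 6 (2006) 3–58.

[5] T. Dupont, R. Scott, Polynomial approximation of functions in Sobolev spaces, Math. Comp. 34 (1980) 441–463.

[6] J. Eckhardt, A. Kostenko, Trace formulas and inverse spectral theory for generalized indefinite strings, arXiv:2311.01189.

[7] S. Efromovich, On nonparametric regression for iid observations in a general setting, Ann. Statist. 24 (1996) 1126–1144.

[8] R. L. Frank, D. Gontier, M. Lewin, The periodic Lieb–Thirring inequality, in: *Partial Differential Equations, Spectral Theory, and Mathematical Physics*, EMS Press, 2021.

[9] G. K. Golubev, M. Nussbaum, A risk bound in Sobolev class regression, Ann. Statist. 18 (1990) 758–778.

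[10] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.

[11] T. Kennedy, E. H. Lieb, Proof of the Peierls instability in one dimension, Phys. Rev. Lett. 59 (1987) 1309–1312.

[12] J. Klemelä, Asymptotic minimax risk for the white noise model on the sphere, Scand. J. Statist. 26 (1999) 465–473.

[13] S. Konyagin, V. Temlyakov, The entropy in learning theory. Error estimates, Constr. Approx. 25 (2007) 1–27.

[14] M. G. Krein, On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability, Amer. Math. Soc. Transl. (2) 1 (1955) 163–187.

[15] M. Kroll, Asymptotic equivalence of non-parametric regression with spherical regressors and Gaussian white noise, arXiv:2508.21656.

[16] S. Lin, Nonparametric regression using needlet kernels for spherical data, arXiv preprint, February 2015.

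[17] T. Ma, K. A. Verchand, R. J. Samworth, High-probability minimax lower bounds, arXiv:2406.13447.

[18] S. Minsker, On some extensions of Bernstein's inequality for self-adjoint operators, Statist. Probab. Lett. 127 (2017) 111–119.

[19] F. J. Narcowich, P. Petrushev, J. D. Ward, Localized tight frames on spheres, SIAM J. Math. Anal. 38 (2006) 574–594.

[20] M. Nussbaum, Spline smoothing in regression models and asymptotic efficiency in $L_2$, Ann. Statist. 13 (1985) 984–997.

[21] R. Pathak, M. J. Wainwright, L. Xiao, Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints, Ann. Statist. 52 (2024).

[22] M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, Probl. Inf. Transm. 16 (1980) 120–133.

[23] T. Runst, W. Sickel, *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*, de Gruyter, 1996.

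[24] P. Speckman, Spline smoothing and optimal rates of convergence in nonparametric regression models, Ann. Statist. 13 (1985) 970–983.

[25] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[26] J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015) 1–230.
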